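\documentclass[a4paper,american,reqno]{amsart}

\usepackage{babel}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\st}{\text{s.t.}}
\newcommand{\define}{\mathrel{{\mathop:}{=}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[A Tangent-Plane Proof for Poisoning Attacks]%
{A Tangent-Plane Proof of the Exact Reformulation of\\
  Poisoning Attacks on Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  We consider the bilevel problem of poisoning an $\ell_2$-regularized
  logistic regression model. Costa, Pinheiro, and Schmidt proved that
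  it is equivalent to a problem with a concave objective and bounded
  variables, in which all constraints are convex apart from some
  bilinear equations. We give a short and self-contained proof of this
  result, including the validity of the variable bounds. After an
  invertible change of variables, the auxiliary variables of the
  reformulation describe a tangent plane of the loss. Comparing this
  plane with the loss at the vector of margins proves both directions
  of the equivalence at once. Comparing them at the origin yields the
  bounds. The only fact we need from convex analysis is that a strictly
  convex function lies above each of its tangent planes and touches it
  only once.
\end{abstract}

\keywords{Data poisoning, Logistic regression, Bilevel optimization,
  Single-level reformulation, Tangent planes}
\subjclass[2020]{Primary 90C26; Secondary 90C25, 91A65, 62J12}

\maketitle

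\section{Introduction}
\label{sec:introduction}

A classifier that is trained on data from untrusted sources can be
damaged by anyone who is able to add observations to these data. Such
a manipulation is called a \textit{poisoning attack}. Finding the most
harmful one is a bilevel optimization problem: the attacker selects
the additional observations, and the defender responds by fitting the
model. To bound the possible damage with a global solver, one needs an
exact single-level formulation with few nonconvex terms and with
finite bounds on the variables in these terms.

\citet{biggio2012} compute attacks on support vector machines by
gradient ascent. \citet{mei2015} treat several learners, among them
logistic regression, by replacing the training problem with its KKT
conditions. Their method for logistic regression is also a local one.

\citet{costa2026} design a formulation for the global solution of the
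logistic case. Their main result (Proposition~5 of their paper) states
that the KKT formulation, Problem~\eqref{P2} below, is equivalent to
Problem~(P3), whose nonconvexity is confined to bounded bilinear
terms. Their proof, which is the only one we know of, computes the
conjugate of the softplus function and applies the equality case of
Fenchel's inequality to every observation. It then derives the concave
objective from the vanishing Fenchel gaps, establishes bounds for
lower-level minimizers, and verifies the two directions of the
equivalence in turn.

Duality-gap constraints have also been used for other bilevel
problems. \citet{ouattara2016} work with Lagrangian duality and
\citet{chen2024} with Fenchel duality. \citet{li2023} use the dual of
\citet{wolfe1961}, which contains a second copy of the primal
variable. Our variable~$t$ below is a copy of this kind. It is also
well known that a Fenchel gap, written in such a variable, becomes the
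distance between a function and its tangent, i.e., a divergence in the
sense of \citet{bregman1967}; see \citet{blondel2020}.

In this paper, we use this classical point of view to simplify the
proof of \citet{costa2026}. We change variables in~(P3) before doing
anything else. The gap constraint then says that the loss does not
exceed one of its own tangent planes at a certain point, which
determines the plane. The equivalence, the value of the objective, and
the inequality behind the variable bounds all follow from one identity
for this plane. The formulation and the bounds are due to
\citet{costa2026}. We also take from them the idea of multiplying the
stationarity equation by the coefficient vector, the comparison with
the loss at the origin, and the elementary estimates in
Section~\ref{sec:bounds}. Our contribution is the shorter argument,
which does not rely on any result of the papers cited above.

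Section~\ref{sec:model} states the attacker's problem.
Section~\ref{sec:reformulation} contains the reformulation and the
proof of its exactness. In Section~\ref{sec:conclusion}, we compare
the two proofs.

\section{Model}
\label{sec:model}

We number all $N = n+q$ observations $(x_i,y_i)$ consecutively. The
first~$n$ are clean, and the last~$q$ are injected by the attacker.
The index~$k$ always ranges over $n+1,\dots,N$. All labels
$y_i \in \{0,1\}$ are fixed, and all feature vectors lie in
\[
  \cX \define \{1\} \times [0,1]^{d-1},
\]
where the first coordinate models the intercept. The attacker chooses
$x^p = (x_{n+1},\dots,x_N) \in \cX^q$. Norms are Euclidean, and
inequalities between vectors are meant componentwise.

\subsection{Poisoning Attack}

The softplus function and the sigmoid are
\[
  \phi(z) \define \log(1+e^z),
  \quad
  \sigma(z) \define \phi'(z) = \frac{1}{1+e^{-z}}.
\]
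The sigmoid is an increasing bijection from~$\R$ to~$(0,1)$, so the
positive function~$\phi$ is increasing and strictly convex. We
apply~$\sigma$ to vectors componentwise. Note that
\begin{equation}
  \label{eq:logs}
  \log\sigma(z) = z-\phi(z) = -\phi(-z),
  \quad
  \log(1-\sigma(z)) = -\phi(z).
\end{equation}
A classifier $\beta\in\R^d$ gives label~$1$ the probability
$\sigma(\beta^\top x_i)$. With $s_i \define 1-2y_i \in \{-1,1\}$, its
signed margins are
\begin{equation}
  \label{eq:margins}
  \theta_i = s_i\beta^\top x_i, \quad i=1,\dots,N.
\end{equation}
By~\eqref{eq:logs}, the negative log-likelihood of observation~$i$
is~$\phi(\theta_i)$. Hence, the loss on the clean data is
$\cL(\beta) \define \sum_{i=1}^n \phi(s_i\beta^\top x_i)$. Given a
regularization parameter $\lambda>0$, the attacker solves
\begin{equation}
  \label{P1}\tag{P1}
  \max_{x^p\in\cX^q}\ \cL(\hat\beta)
  \quad\st\quad
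  \hat\beta = \argmin_{\beta\in\R^d}
  \left\{ \sum_{i=1}^N \phi(s_i\beta^\top x_i)
    + \lambda\|\beta\|^2 \right\}.
\end{equation}

\subsection{Single-Level Reformulation}

The defender's objective is differentiable, strictly convex, and
coercive, so its minimizer is its only stationary point. Thus,
\eqref{P1} can be written as
\begin{equation}
  \label{P2}\tag{P2}
  \max_{x^p\in\cX^q,\ \beta\in\R^d}\ \cL(\beta)
  \quad\st\quad
  \sum_{i=1}^N s_i\,\sigma(s_i\beta^\top x_i)\,x_i + 2\lambda\beta = 0.
\end{equation}
Since $s_i\sigma(s_iz) = \sigma(z)-y_i$, this is Problem~(P2) of
\citet{costa2026}.

\section{Convex-Analytic Reformulation}
\label{sec:reformulation}

Section~\ref{sec:tangent} proves an identity for the tangent planes of
the loss. We use it in Section~\ref{sec:bounds} to obtain the bounds
and in Section~\ref{sec:equivalence} to obtain the equivalence.
Section~\ref{sec:structure} records the structure of the resulting
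problem.

\subsection{Tangent Planes of the Loss}
\label{sec:tangent}

For $u,t\in\R^N$, let
\[
  \Phi(u) \define \sum_{i=1}^N \phi(u_i),
  \quad
  T_t(u) \define \Phi(t) + \sigma(t)^\top(u-t).
\]
Thus, $T_t$ is the tangent plane of~$\Phi$ at~$t$, and strict
convexity gives
\begin{equation}
  \label{eq:tangent}
  T_t(u) \leq \Phi(u),
  \quad\text{with equality if and only if } u=t.
\end{equation}

The reformulation contains the conjugate
$\phi^*(a) \define \sup_{v\in\R}\{av-\phi(v)\}$, but only for
$a\in(0,1)$. If we write $a=\sigma(z)$, the concave function in braces
is stationary at $v=z$, so that
\begin{equation}
  \label{eq:conjugate}
  \phi^*(\sigma(z)) = \sigma(z)z-\phi(z).
\end{equation}
By~\eqref{eq:logs}, this equals $a\log a+(1-a)\log(1-a)$, the
expression used by \citet{costa2026}.

\begin{lem}
  \label{lem:identity}
  Let $\theta$ be given by~\eqref{eq:margins}, and let $t\in\R^N$
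  satisfy
  \begin{equation}
    \label{eq:stationarity}
    \sum_{i=1}^N s_i\,\sigma(t_i)\,x_i + 2\lambda\beta = 0.
  \end{equation}
  Then
  \begin{equation}
    \label{eq:identity}
    T_t(\theta) + 2\lambda\|\beta\|^2
    = T_t(0)
    = -\sum_{i=1}^N \phi^*(\sigma(t_i)).
  \end{equation}
\end{lem}

\begin{proof}
  Multiplying~\eqref{eq:stationarity} by~$\beta^\top$ gives
  $2\lambda\|\beta\|^2 = -\sigma(t)^\top\theta = T_t(0)-T_t(\theta)$.
  The second equation is~\eqref{eq:conjugate}, summed over
  $z=t_1,\dots,t_N$.
\end{proof}

Observe that the equality constraint of~\eqref{P2}
is~\eqref{eq:stationarity} with $t=\theta$.

\subsection{Valid Bounds}
\label{sec:bounds}

We now define the bounds of \citet[Section~3.4]{costa2026}. Set
$\bar x_i \define x_i$ for clean points and
$\bar x_k \define (1,\dots,1)^\top$ for poisoning points, so that
$0\leq x_i\leq\bar x_i$ for all~$i$. Let $R$ be the largest
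nonnegative solution of $H(R)=N\log 2$, where
\[
  H(r) \define 2\lambda r^2 + \sum_{i=1}^N \phi(-r\|\bar x_i\|).
\]
It exists because $H$ is continuous, $H(0)=N\log 2$, and
$H(r)>2\lambda r^2$. By the intermediate value theorem,
$H(r)>N\log 2$ for all $r>R$. Finally, let
\[
  C^y \define \sum_{i\colon y_i=y} \sigma(R\|\bar x_i\|)\,\bar x_i
  \in \R^d,
  \quad y\in\{0,1\},
\]
and let $\cB$ be the set of all $\beta\in\R^d$ with
\begin{subequations}
  \begin{gather}
    \|\beta\| \leq R,
    \label{eq:B-norm}\\
    \cL(\beta) + q\,\phi(-R\sqrt d) + 2\lambda\|\beta\|^2 \leq N\log 2,
    \label{eq:B-loss}\\
    -C^0 \leq 2\lambda\beta \leq C^1.
    \label{eq:B-box}
  \end{gather}
\end{subequations}
This set is compact and contains the origin.

\begin{prop}
  \label{prop:bounds}
  If $(x^p,\beta)$ is feasible for~\eqref{P2}, then $\beta\in\cB$.
\end{prop}

\begin{proof}
  The margins satisfy $|\theta_i|\leq\|\beta\|\,\|\bar x_i\|$ by the
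  Cauchy--Schwarz inequality. Using this, then
  Lemma~\ref{lem:identity} with $t=\theta$, and
  then~\eqref{eq:tangent}, we get
  \begin{equation}
    \label{eq:chain}
    H(\|\beta\|)
    \leq \Phi(\theta)+2\lambda\|\beta\|^2
    = T_\theta(0)
    \leq \Phi(0)
    = N\log 2.
  \end{equation}
  This proves~\eqref{eq:B-norm}, and hence
  $|\theta_i|\leq R\|\bar x_i\|$. In particular,
  $\Phi(\theta)\geq\cL(\beta)+q\,\phi(-R\sqrt d)$, so \eqref{eq:chain}
  also proves~\eqref{eq:B-loss}. Lastly, the constraint of~\eqref{P2}
  reads
  \[
    2\lambda\beta
    = \sum_{i\colon y_i=1}\sigma(\theta_i)\,x_i
    - \sum_{i\colon y_i=0}\sigma(\theta_i)\,x_i.
  \]
  The first sum lies between $0$ and~$C^1$ and the second between $0$
  and~$C^0$, which gives~\eqref{eq:B-box}.
\end{proof}

We call finite bounds $\underline\beta\leq\beta\leq\overline\beta$ and
$\underline\theta\leq\theta\leq\overline\theta$ \emph{valid} if they
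hold for all $\beta\in\cB$ and $x^p\in\cX^q$, with $\theta$ as
in~\eqref{eq:margins}. This covers every choice offered by
\citet{costa2026}:
\begin{itemize}
\item For $\beta_j$ and for the clean margins, they take the minimum
  and the maximum over~$\cB$. For~$\beta_j$, they also allow
  $-\min\{R,C_j^0/(2\lambda)\}$ and $\min\{R,C_j^1/(2\lambda)\}$,
  which are valid by \eqref{eq:B-norm} and~\eqref{eq:B-box}.
\item For a poisoning margin, they multiply an interval containing
  $\beta^\top x_k$ by~$s_k$. One such interval is
  \[
    \bigl[-R\sqrt d,\,R\sqrt d\bigr] \cap
    \Biggl[\sum_{j=1}^d\min\{0,\underline\beta_j\},\
    \sum_{j=1}^d\max\{0,\overline\beta_j\}\Biggr],
  \]
  which is valid by~\eqref{eq:B-norm} and $0\leq x_{k,j}\leq 1$. The
  other one is given by the extreme values of $\beta^\top v$ over
  $\beta\in\cB$ and the vertices~$v$ of~$\cX$. It is valid because
  $x_k$ is a convex combination of these vertices.
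\end{itemize}

\subsection{Equivalent Reformulated Problem}
\label{sec:equivalence}

Fix any valid bounds. Problem~(P3) of \citet{costa2026} has the
variables $\beta\in\R^d$, $\theta,\alpha\in\R^N$, and
$h_{n+1},\dots,h_N\in\R^d$. In our numbering, it reads
\begin{align}
  \max_{\beta,\theta,\alpha,h}\quad
  & -\sum_{i=1}^N\phi^*(\alpha_i) - \sum_{k=n+1}^N\phi(\theta_k)
    - 2\lambda\|\beta\|^2
    \tag{P3a}\label{P3-obj}\\
  \st\quad
  & \theta_i = s_i\beta^\top x_i, \quad i=1,\dots,n,
    \tag{P3b}\label{P3-margin}\\
  & h_{k,1}=\alpha_k, \quad 0\leq h_{k,j}\leq\alpha_k,
    \quad k=n+1,\dots,N,\ j=2,\dots,d,
    \tag{P3c}\label{P3-box}\\
  & \alpha_k\theta_k = s_k\beta^\top h_k, \quad k=n+1,\dots,N,
    \tag{P3d}\label{P3-bilinear}\\
  & \sum_{i=1}^n s_i\alpha_i x_i + \sum_{k=n+1}^N s_kh_k
    + 2\lambda\beta = 0,
    \tag{P3e}\label{P3-stat}\\
  & \Phi(\theta) + \sum_{i=1}^N\phi^*(\alpha_i)
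    + 2\lambda\|\beta\|^2 \leq 0,
    \tag{P3f}\label{P3-gap}\\
  & \underline\beta\leq\beta\leq\overline\beta, \quad
    \underline\theta\leq\theta\leq\overline\theta, \quad
    \sigma(\underline\theta)\leq\alpha\leq\sigma(\overline\theta).
    \tag{P3g}\label{P3-bounds}
\end{align}

\begin{thm}
  \label{thm:main}
  The map $(x^p,\beta)\mapsto(\beta,\theta,\alpha,h)$ given by
  \begin{equation}
    \label{eq:map}
    \theta_i = s_i\beta^\top x_i, \quad
    \alpha_i = \sigma(\theta_i), \quad
    h_k = \alpha_kx_k
  \end{equation}
  is a bijection from the feasible set of~\eqref{P2} onto the feasible
  set of~\textup{(P3)}, and it preserves the objective value.
\end{thm}

\begin{proof}
  Both \eqref{eq:map} and~\eqref{P3-bounds} imply $\alpha\in(0,1)^N$,
  so we only need to consider such points. For them,
  \[
    \alpha = \sigma(t), \quad h_k = \alpha_kx_k
  \]
  is an invertible change of variables between $(\alpha,h)$ and
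  $(t,x^p)\in\R^N\times(\R^d)^q$.

  In the new variables, after cancelling $\alpha_k>0$,
  Constraints~\eqref{P3-margin}--\eqref{P3-bilinear} say that
  $x^p\in\cX^q$ and that $\theta$ is the margin
  vector~\eqref{eq:margins}. Constraint~\eqref{P3-stat}
  is~\eqref{eq:stationarity}. When these hold,
  Lemma~\ref{lem:identity} turns~\eqref{P3-gap} into
  \[
    \Phi(\theta) - T_t(\theta) \leq 0,
  \]
  which by~\eqref{eq:tangent} is equivalent to $t=\theta$. Therefore,
  \eqref{P3-margin}--\eqref{P3-gap} hold if and only if $(x^p,\beta)$
  is feasible for~\eqref{P2} and \eqref{eq:map} holds. Every such
  point satisfies~\eqref{P3-bounds}, because $\beta\in\cB$ by
  Proposition~\ref{prop:bounds} and $\sigma$ is increasing. This
  establishes the bijection.

  The objective~\eqref{P3-obj} is
  $\sum_{i=1}^n\phi(\theta_i)=\cL(\beta)$ minus the left-hand side
  of~\eqref{P3-gap}, and the latter is
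  $\Phi(\theta)-T_\theta(\theta)=0$.
\end{proof}

\subsection{Convexity Structure and Local Solutions}
\label{sec:structure}

As a supremum of affine functions, $\phi^*$ is convex. Hence,
\eqref{P3-obj} is concave and \eqref{P3-gap} is a convex constraint.
All other constraints are affine, except for the bilinear
equations~\eqref{P3-bilinear}, whose variables are bounded by
\eqref{P3-box} and~\eqref{P3-bounds}. This is the structure obtained
by \citet{costa2026}.

Moreover, the map~\eqref{eq:map} and its inverse $x_k=h_k/\alpha_k$
are continuous. Consequently, Theorem~\ref{thm:main} matches the local
maximizers of \eqref{P2} and~(P3) as well as the global ones. For
duality-based reformulations of general bilevel problems, local
solutions need not correspond \citep{dempe2023}.

\section{Conclusion}
\label{sec:conclusion}

We have derived the equivalence theorem of \citet{costa2026}, for all
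of their choices of bounds, from the identity~\eqref{eq:identity} and
the tangent inequality~\eqref{eq:tangent} at the two points $u=\theta$
and $u=0$. This removes the following steps of the original proof.
\begin{itemize}
\item The variables are changed first, so the forward and the converse
  direction of their Proposition~5 become a single rewriting of the
  constraints.
\item The boundary values of the conjugate and the appeal to the
  equality case of Fenchel's inequality (their Proposition~2) give way
  to \eqref{eq:tangent} and~\eqref{eq:conjugate}.
\item The concave objective needs no derivation (their Section~3.2.2),
  since it differs from the clean loss by the left-hand side of the
  gap constraint.
\item The norm bound (their Lemma~1 and Proposition~3) reduces to the
  line~\eqref{eq:chain}, which reuses the same identity. Neither the
  derivative nor the convexity of~$H$ is required.
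\item The bounds are proved for feasible points of~\eqref{P2}
  directly. Thus, the Hessian of the defender's objective and the
  passage through lower-level minimizers (their Proposition~1) play no
  role in Theorem~\ref{thm:main}.
\end{itemize}

The proof only uses that $\phi$ is positive, increasing,
differentiable, and strictly convex. It therefore applies to every
margin loss with these properties, such as the exponential loss, once
$\sigma$, $(0,1)$, and $\log 2$ are replaced by $\phi'$, the range
of~$\phi'$, and~$\phi(0)$.

\section*{Use of AI}

The proof and the text of this paper were produced by Claude, an AI
model developed by Anthropic.

\end{document}
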